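# An inverse problem for the large deviations of L-statistics

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask whether the large deviations rate function of a single L-statistic determines the underlying distribution. For Gini's mean difference it does, among symmetric unimodal densities with a Lipschitz derivative near the mode, and the values of the rate function near 0 suffice. The same holds for the weight $a(t)=2t$, among laws on $[0,\infty)$ which have a positive density with Lipschitz derivative near 0 and are arbitrary elsewhere. Both results come from a nonlinear local uniqueness theorem of Borg–Marchenko type. For the $\alpha$-trimmed mean the answer is negative for every $0<\alpha<1/2$: the Gaussian law shares its entire rate function with an infinite-dimensional family of symmetric, strongly log-concave laws.

*A.M.S. subject classification:* Primary: 60F10, secondary: 62G30, 62E10, 34A55

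*Key words and phrases:* Large deviations, L-statistics, characterization of distributions, inverse problems

## 1 Introduction

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an i.i.d. sample with law $F$. A weight function $a$ on $(0,1)$ defines the L-statistic

$$A_n=\sum_{i=1}^n X_{(i)}\int_{(i-1)/n}^{i/n}a(t)\,dt .$$

This is the value at the empirical law of the functional $S(G)=\int_0^1 aG^{-1}$. We shall deal with three such functionals. They are Gini's mean difference, the expected maximum of two observations, and the $\alpha$-trimmed mean:

$$\begin{aligned}
\Delta(G)&=\int_0^1(4t-2)G^{-1}(t)\,dt=\iint|x-y|\,dG(x)dG(y),\\
M(G)&=\int_0^1 2t\,G^{-1}(t)\,dt=\iint\max(x,y)\,dG(x)dG(y),\\
T(G)&=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}G^{-1}(t)\,dt .
\end{aligned}$$

Let $K(G,F)=\int\log\frac{dG}{dF}\,dG$ be the Kullback information, equal to $+\infty$ unless $G\ll F$. The rate function of $S$ under $F$ is

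$$I_F^S(r)=\inf\{K(G,F):S(G)=r\}.\tag{1.1}$$

It governs the large deviations of $A_n$ under conditions found by Groeneboom, Oosterhoff and Ruymgaart [8], Groeneboom and Shorack [9], and Boistard [2]. For $T$, which is weakly continuous, the Large Deviations Principle (LDP) holds for every $F$ by Sanov's theorem. For $\Delta$ and $M$ it holds when $F$ has all exponential moments, by Wang, Wang and Wu [17]. We take (1.1) as a definition, whatever the tails of $F$.

Boistard [2] computes the rate function of Gini's mean difference for the uniform law, and solves the exponential case. Further computations are given by Duffy, Macci and Torrisi [5] for trimmed means, and by Miao and Ma [14] for uniform samples. All these works go from $F$ to $I_F^S$. Our question goes the other way: *does $I_F^S$ determine $F$?*

Two cases are immediate. The rate function of the mean gives the Laplace transform of $F$, hence $F$ if this transform is finite near 0. For continuous, strictly increasing $F$, the rate function of the median is $-\frac12\log\big(4F(1-F)\big)$, which also gives $F$. For the weights above, (1.1) is a nonlinear variational problem with no such formula, and we have not found the question in the literature.

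The closest characterization results use other data. Linnik [12] and Belomestny [1] start from the exact law of a statistic at a fixed sample size. Kleiber and Kotz [10] use the values of infinitely many L-functionals.

Since the trimmed mean lies between the mean and the median, one might expect it to determine $F$ too. It does not, while Gini's mean difference does in the same class of laws. Let $\mathcal L$ be the set of laws with density $e^{-V}$ on $\mathbb R$, where $V$ is even and $C^2$, $\inf V''>0$, and $V'$ has at most polynomial growth. The following is a special case of our results.

**Theorem 1.1** *(i) If $F_0,F_1\in\mathcal L$ and $I^\Delta_{F_0}=I^\Delta_{F_1}$ on some interval $(0,r_0)$, then $F_0=F_1$.*

*(ii) For each $\alpha\in(0,1/2)$, infinitely many non-Gaussian laws $F\in\mathcal L$ satisfy $I_F^T=I^T_{N(0,1)}$ on the whole of $\mathbb R$.*

Section 2 proves (i) under much weaker assumptions. It amounts to recovering the coefficient $f$ of the equation $-w''=fe^w$ from one scalar function along one branch of solutions. A question of this kind, for a different equation, is stated as open in [6, Section 3.6.2]. Our statement is modelled on the local Borg–Marchenko theorem for linear Schrödinger operators (Simon [16], Gesztesy and Simon [7]). We borrow from that theory the passage from real asymptotics to a half-plane.

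Section 3 proves (ii). It shows that small changes of the density between the trimming quantiles, subject to finitely many moment conditions, can be compensated exactly in the tails. An appendix recalls a fact from complex analysis. We do not treat general weights, nor Gini's mean difference for asymmetric laws.

A law and its distribution function are denoted by the same letter, and $\bar F=1-F$. The positive constants $c,C$ may change from line to line.

## 2 Uniqueness for Gini's mean difference

### 2.1 A local uniqueness theorem

Let $\mathcal R$ be the set of positive measures $F$ on $[0,\infty)$ such that $\int e^{-x}dF<\infty$ and, on some interval $[0,x_0]$, $F$ has a positive density with Lipschitz derivative. Infinite mass is allowed because it is convenient in the proof. For $\ell\ge4$, define $\mathcal Z_F(\ell)$ by

$$-\log\mathcal Z_F(\ell)=\inf_G\Big\{K(G,F)+\frac\ell2M(G)\Big\},\tag{2.1}$$

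where $G$ runs over the laws on $[0,\infty)$ with finite mean. We write $\mathrm e(b)$ for any function that is $O(e^{-b'\ell})$ as $\ell\to+\infty$, for every $b'<b$.

**Theorem 2.1** *Let $F_0,F_1\in\mathcal R$ and $b>0$. Then $F_0=F_1$ on $[0,b)$ if and only if $\mathcal Z_{F_1}-\mathcal Z_{F_0}=\mathrm e(b)$.*

**Corollary 2.2** *Let $F_0,F_1$ be probability laws and $r_0>0$. Each of the following conditions implies $F_0=F_1$.*

*(i) Both laws belong to $\mathcal R$, and $I^M_{F_0}=I^M_{F_1}$ on $(0,r_0)$.*

*(ii) Both laws have even densities, nonincreasing on $[0,\infty)$ and with Lipschitz derivative on some interval $[0,x_0]$, and $I^\Delta_{F_0}=I^\Delta_{F_1}$ on $(0,r_0)$.*

### 2.2 Examples

**Example 2.3** Part (i) applies to the uniform and exponential laws. The competing law may have atoms, gaps or heavy tails away from 0. Part (ii) applies to the centered uniform, Gaussian, logistic, Laplace and Cauchy laws, and to every law in $\mathcal L$. This gives Theorem 1.1 (i).

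**Remark 2.4** *The role of smoothness.* When $F$ is Lebesgue measure, the minimizer in (2.1) is $G(x)=\tanh(\ell x/2)$. The first variation of $\log\mathcal Z_F$ in the direction $h(x)dx$ is $\int h\,dG$, and

$$\int_0^\infty x^s\,dG(x)=2\ell^{-s}\,\Gamma(s+1)\,(1-2^{1-s})\,\zeta(s),\qquad \operatorname{Re}s>0 .$$

This vanishes at $s=1+2\pi i/\log2$. Cutting off $\operatorname{Re}x^s$ away from 0 therefore gives a Lipschitz perturbation with exponentially small first variation. So the linearized form of Theorem 2.1 fails for densities that are only Lipschitz. We do not claim a nonlinear counterexample. The link between such kernels and the zeros of $\zeta$ goes back to Salem [15], and Möbius inversion of similar linear transforms appears in Chen [3].

### 2.3 Proofs

For a law $G$ on $[0,\infty)$ with finite mean, put

$$\pi_G(x)=\exp\Big(\frac\ell2M(G)-\ell\int\max(x,y)\,dG(y)\Big).$$

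**Lemma 2.5** *Let $F\in\mathcal R$. The infimum (2.1) is attained, and $\mathcal Z_F=\max_G\int\pi_G\,dF$. Every minimizer $G$ satisfies $dG=\pi_G\,dF/\mathcal Z_F$. Moreover, with constants depending only on $F$, we have $c\le\ell\mathcal Z_F(\ell)\le C$ and, for every minimizer,*

$$\pi_G(x)=c_G\,e^{-\ell x-u(x)},\qquad 1\le c_G\le C,\qquad 0\le u(x)\le C\min\big(1,\ell^2e^{-(\ell-2)x}\big).\tag{2.2}$$

**Proof:** Let $F^\circ$ be the law proportional to $e^{-x}dF$. Up to a constant, the functional in (2.1) equals

$$K(G,F^\circ)+\Big(\frac\ell2-1\Big)\int x\,dG+\frac\ell4\Delta(G).$$

All three terms are nonnegative and weakly lower semicontinuous, and the first has compact level sets. So a minimizer exists.

From $\iint\max(x,y)\,dG\,dH=\int_0^\infty(1-GH)\,dx$ we get

$$K(H,F)-\int\log\pi_G\,dH=K(H,F)+\frac\ell2M(H)+\frac\ell2\int_0^\infty(G-H)^2dx.$$

For fixed $G$, the left side has minimum $-\log\int\pi_GdF$, attained only when $dH$ is proportional to $\pi_GdF$. Minimizing over the pair $(G,H)$ gives the formula for $\mathcal Z_F$ and the equation for minimizers.

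Taking for $G$ the point mass at 0 gives $\mathcal Z_F\ge c/\ell$. On the other hand, every $G$ satisfies

$$K(G,F)+\frac\ell4M(G)\ge K(G,F)+\frac\ell4\int x\,dG\ge-\log\int e^{-\ell x/4}dF\ge\log\ell-C .$$

Hence $\mathcal Z_F\le C/\ell$, and $\ell M(G)\le C$ for a minimizer. The formula in (2.2) holds with $c_G=e^{\ell M(G)/2}$ and $u(x)=\ell\int(y-x)_+dG(y)\le C$. Finally, $dG\le C\ell e^{-\ell y}dF$ gives the other bound on $u$. □

In particular, if $G_i$ is a minimizer for $F_i$, then

$$\int\pi_{G_0}\,d(F_1-F_0)\le\mathcal Z_{F_1}-\mathcal Z_{F_0}\le\int\pi_{G_1}\,d(F_1-F_0).\tag{2.3}$$

We shall use the norms

$$\|h\|_\sigma^2=\int_0^\infty|h(x)|^2e^{-2\sigma x}dx,\qquad \mathcal N_\sigma(\Phi)^2=\frac1{2\pi}\int_{\mathbb R}|\Phi(\sigma+i\omega)|^2d\omega .$$

By Plancherel's theorem, the Laplace transform $\hat h$ satisfies $\mathcal N_\sigma(\hat h)=\|h\|_\sigma$. If $\|h\|_\sigma=O(e^{-b\sigma})$ as $\sigma\to\infty$, then $h=0$ a.e. on $[0,b]$.

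**Lemma 2.6** *Let $F_0,F_1\in\mathcal R$ agree on $[0,b)$, where $b>0$. Then $\mathcal Z_{F_1}-\mathcal Z_{F_0}=\mathrm e(b)$. If this difference is $\mathrm e(b_1)$ with $b<b_1\le2b$, then $F_0=F_1$ on $[0,b_1)$.*

**Proof:** Let $L(\ell)=\int e^{-\ell x}d(F_1-F_0)$, which is $\mathrm e(b)$. By (2.2), the two bounds in (2.3) equal $c_{G_i}L+\mathrm e(2b)$. This proves the first claim. Under the additional assumption, it also gives $L=\mathrm e(b_1)$.

Now $L(\ell)/\ell$ is the Laplace transform of $h(x)=(F_1-F_0)([0,x])$. Proposition 4.1 yields $\|h\|_\sigma=O(e^{-b'\sigma})$ for every $b'<b_1$, and the second claim follows. □

Thus an interval of agreement can always be doubled. The main difficulty is to obtain a first such interval, because $F_1-F_0$ may be flat at 0 and change sign infinitely often there.

**Proposition 2.7** *There is an absolute constant $\varepsilon>0$ with the following property. Let $V_0,V_1$ be functions on $[0,\infty)$ with Lipschitz derivatives, vanishing on $[1,\infty)$, such that $|V_i''|\le\varepsilon$, $V_0(0)=V_1(0)$ and $V_0'(0)=V_1'(0)$. Let $dF_i=e^{-V_i}dx$. If $\mathcal Z_{F_1}-\mathcal Z_{F_0}=\mathrm e(b)$ for some $b>0$, then $V_0=V_1$ near 0.*

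**Proof:** In this proof, the constants $C$ are absolute and $\varepsilon$ is small. Put $W=V_1-V_0$ and $h=W''$. For $\tau\in[0,1]$, let $V=V_0+\tau W$, $q=V''$ and $dF_\tau=e^{-V}dx$. Then $|q|\le\varepsilon$ and $|V'(0)|\le\varepsilon$.

*Step 1. The equation for minimizers.* Let $G$ be a minimizer for $F_\tau$, with density $g$, and let $y=\ell G+V'$. By Lemma 2.5, $g'=-yg$ and $y'=\ell g+q$. Define $k>0$ and $\theta$ by

$$y=k\tanh\theta,\qquad \ell g=\frac{k^2}{2\cosh^2\theta}.$$

Thus $k^2=y^2+2\ell g$. Differentiation gives

$$k'=q\tanh\theta,\qquad 2\theta'=k+\frac{2q}k,\qquad k(0)=z,\qquad\theta(0)=\operatorname{artanh}\frac{V'(0)}z,\tag{2.4}$$

for some $z>0$. On $[1,\infty)$ the function $k$ is constant, equal to its limit $\ell$. Hence $k(1)=\ell$ and $|z-\ell|\le\varepsilon$.

*Step 2. Continuation to a half-plane.* We claim that for every complex $z$ with $\operatorname{Re}z>1$, the solution of (2.4) exists on $[0,1]$ and satisfies

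$$\int_0^1\frac{dx}{|1+e^{-2\theta}|}\le C,\qquad|k-z|\le C\varepsilon .\tag{2.5}$$

Consider the maximal interval on which the solution exists and $|k-z|\le1/8$. On it, $|2\theta'-z|\le1/4$. Also $|2\theta(0)|\le1/(4|z|)$.

For $x\le1/|z|$ we get $|2\theta|\le3/2$, so that $\operatorname{Re}(1+e^{-2\theta})\ge1$. For $x\ge1/|z|$ we get $\operatorname{Re}2\theta\ge\frac12x\operatorname{Re}z$, and therefore

$$|1+e^{-2\theta}|\ge\max\big(1-e^{-x\operatorname{Re}z/2},\ |\cos\operatorname{Im}\theta|\big).$$

In particular, $\theta$ avoids the poles of $\tanh$.

If $\operatorname{Re}z\ge|z|/2$, the integrand in (2.5) is bounded by a constant. Otherwise $\operatorname{Im}2\theta'$ has constant sign, and its modulus lies between $|z|/2$ and $2|z|$. For $x\ge1/|z|$, the integrand is at most $Cx^{-1/2}|\cos\operatorname{Im}\theta|^{-1/2}$. The interval $[j/|z|,(j+1)/|z|]$ then contributes at most $C(j|z|)^{-1/2}$, and the sum over $1\le j\le|z|$ is bounded.

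Since $\tanh\theta=2(1+e^{-2\theta})^{-1}-1$, we obtain $|k-z|\le C\varepsilon<1/8$. So the maximal interval is all of $[0,1]$, and the claim is proved.

The solution is holomorphic in $z$ and continuous in $\tau$. By Rouché's theorem, for $\operatorname{Re}\ell>2$ exactly one $z$ with $|z-\ell|<1/2$ gives $k(1)=\ell$. This $z$ is holomorphic in $\ell$ and continuous in $\tau$. From now on, $(k,\theta)$ is the corresponding solution. For real $\ell\ge4$, it is the solution of Step 1.

*Step 3. An exact formula for the difference of the data.* Put

$$\Phi_\tau(\ell)=\int_0^1\frac{Wk^2}{2\cosh^2\theta}\,dx,\qquad\Phi=\int_0^1\Phi_\tau\,d\tau .$$

For real $\ell\ge4$, the function $\tau\mapsto-\log\mathcal Z_{F_\tau}$ is a minimum of affine functions with bounded slopes. Its derivative is $\int Wg\,dx$ for a.e. $\tau$. Therefore

$$\Phi(\ell)=\ell\log(\mathcal Z_{F_0}/\mathcal Z_{F_1})=\mathrm e(b).\tag{2.6}$$

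Let $m=1-\tanh\theta$ and $v=2\log(1+e^{-2\theta})$, with the principal logarithm. By (2.4),

$$(km)'=-qm-\frac{k^2}{2\cosh^2\theta},\qquad v'=-km-\frac{2qm}k .$$

Both $W$ and $W'$ vanish at 0 and at 1. Two integrations by parts give

$$\Phi_\tau=\int_0^1hv\,dx-\int_0^1qm\Big(W+\frac{2W'}k\Big)dx.\tag{2.7}$$

Since $|m|+|v|\le C/|1+e^{-2\theta}|$, (2.5) shows that $\Phi$ is bounded and holomorphic for $\operatorname{Re}\ell>2$.

*Step 4. The flat operator.* When $V=0$, the right side of (2.7) becomes

$$\Phi^*(\ell)=2\int_0^1h\log(1+e^{-\ell x})\,dx=2\sum_{n\ge1}\frac{(-1)^{n-1}}n\hat h(n\ell).$$

This is the Laplace transform of $2\sum(-1)^{n-1}n^{-2}h(\cdot/n)\in L_2(0,\infty)$. So $\mathcal N_\sigma(\Phi^*)$ is finite and nonincreasing in $\sigma$.

Define $(d_n)$ by $\sum d_nn^{-s}=\big((1-2^{1-s})\zeta(s)\big)^{-1}$, a series which converges absolutely for $s>1$. Dirichlet inversion gives $2\hat h(\ell)=\sum d_nn^{-1}\Phi^*(n\ell)$. Since $\mathcal N_\sigma(\Phi^*(n\,\cdot))=n^{-1/2}\mathcal N_{n\sigma}(\Phi^*)$, we obtain

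$$\|h\|_\sigma\le\frac12\sum_n|d_n|n^{-3/2}\,\mathcal N_\sigma(\Phi^*)=C\mathcal N_\sigma(\Phi^*).\tag{2.8}$$

*Step 5. The perturbation.* We prove that

$$\mathcal N_\sigma(\Phi_\tau-\Phi^*)\le C\varepsilon\|h\|_\sigma\qquad\text{for all }\sigma\ge3.\tag{2.9}$$

Let $\ell=\sigma+i\omega$, and set

$$\phi(x)=2\theta(x)-\ell x-2\theta(0)(1-|\ell|x)_+,\qquad E=e^{-\ell x-\phi}.$$

Since $|\theta(0)|\le C\varepsilon/|\ell|$ and $|k-\ell|\le C\varepsilon$, we have $\phi(0)=0$ and $|\phi'|\le C\varepsilon$.

In (2.7), replace $v$ by $2\log(1+E)$ and $m$ by $2E/(1+E)$, and drop the term containing $W'$. The replacements change $v$ and $m$ only on $[0,1/|\ell|]$, and by at most $C\varepsilon/|\ell|$. Moreover $|W(x)|,|W'(x)|\le e^{\sigma x}\|h\|_\sigma$, and $\int_0^1|m|e^{\sigma x}dx\le C$ by (2.5). So the total error is at most $C\varepsilon\|h\|_\sigma/|\ell|$, and its $\mathcal N_\sigma$-norm is at most $C\varepsilon\|h\|_\sigma$.

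What remains of $\Phi_\tau-\Phi^*$ is

$$2\sum_{n\ge1}(-1)^{n-1}\Big[\frac1n\int_0^1h\,(E^n-e^{-n\ell x})\,dx-\int_0^1qW E^n\,dx\Big].\tag{2.10}$$

The expansion is legitimate because $|E|\le e^{-2x}$, $h$ is bounded and $W=O(x^2)$.

Let $\sigma_n=(n+1)\sigma/2$ and $b_n(x,\omega)=e^{-(n-1)\sigma x/2}(e^{-n\phi}-1)$. Then $b_n(0,\omega)=0$ and, uniformly in $\omega$,

$$|\partial_xb_n|\le Cn\varepsilon\Big(1+\frac{(n-1)\sigma x}2\Big)e^{-(n-1)\sigma x/2+Cn\varepsilon x}.$$

The integral of the right side over $[0,1]$ is at most $C\varepsilon$, for all $n\ge1$ and $\sigma\ge3$. For $H\in L_2(0,1)$, Fubini's theorem gives

$$\int_0^1H(E^n-e^{-n\ell x})\,dx=\int_0^1\partial_yb_n(y,\omega)\int_y^1H(x)e^{-\sigma_nx}e^{-in\omega x}dx\,dy .$$

By Minkowski's inequality and Plancherel's theorem, the $\mathcal N_\sigma$-norm of this expression is at most $C\varepsilon n^{-1/2}\|H\|_{\sigma_n}$. It follows that the norm of $\int HE^ndx$ is at most $Cn^{-1/2}\|H\|_{\sigma_n}$.

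We use the first bound with $H=h$ and the second with $H=qW$. Since $W(x)=\int_0^x(x-y)h(y)dy$, Young's inequality gives $\|qW\|_{\sigma_n}\le\varepsilon\sigma_n^{-2}\|h\|_\sigma$. Hence the $n$-th term of (2.10) has norm at most $C\varepsilon n^{-3/2}\|h\|_\sigma$, which proves (2.9).

For $\varepsilon$ small, (2.8) and (2.9) give $\|h\|_\sigma\le C\mathcal N_\sigma(\Phi)<\infty$ for all $\sigma\ge3$. By (2.6) and Proposition 4.1, $\|h\|_\sigma=O(e^{-b\sigma/2})$. So $h$ vanishes near 0, and so does $W$. □

**Proof of Theorem 2.1.** Necessity is contained in Lemma 2.6. Conversely, assume that $\mathcal Z_{F_1}-\mathcal Z_{F_0}=\mathrm e(b)$, and let $f_i$ be the density of $F_i$ near 0.

Suppose that $f_1-f_0=\gamma x^j+O(x^{j+1})$ with $\gamma\ne0$ and $j\in\{0,1\}$. By (2.2), for large $\ell$ both bounds in (2.3) have the sign of $\gamma$ and modulus at least $c\ell^{-j-1}$. This is impossible, so $f_0(0)=f_1(0)$ and $f_0'(0)=f_1'(0)$.

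For small $\delta>0$, the rescaled measures $\tilde F_i(A)=F_i(\delta A)/(\delta f_0(0))$ satisfy

$$\mathcal Z_{\tilde F_i}(\ell)=\frac{\mathcal Z_{F_i}(\ell/\delta)}{\delta f_0(0)}.$$

Let $\chi$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Put $V_i(x)=-\chi(x)\log\big(f_i(\delta x)/f_0(0)\big)$. Then $\|V_i''\|_\infty=O(\delta)$, and $e^{-V_i}dx$ agrees with $\tilde F_i$ on $[0,1/2)$. By the first part of Lemma 2.6, Proposition 2.7 applies when $\delta$ is small.

Hence $F_0=F_1$ near 0. Finitely many applications of the second part of Lemma 2.6 extend the equality to $[0,b)$. □

**Proof of Corollary 2.2.** (i) We have

$$-\log\mathcal Z_{F_i}(\ell)=\inf_{r>0}\{I^M_{F_i}(r)+\ell r/2\}\le\log\ell+C.$$

Since $I^M_{F_i}\ge0$, only $r<r_0$ matters for large $\ell$. So $\mathcal Z_{F_0}=\mathcal Z_{F_1}$ for large $\ell$, and Theorem 2.1 applies with every $b$.

(ii) Let $F$ be either law and $f$ its density. Replace the density $g$ of a law $G$ by its symmetric decreasing rearrangement. By Riesz's inequality [11, Theorem 3.7], $\iint1_{|x-y|\le r}\,g(x)g(y)\,dxdy$ does not decrease for any $r$. So $\Delta(G)$ does not increase.

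Nor does $K(G,F)$ increase. Indeed,

$$K(G,F)=\int_1^\infty\!\!\int(g-cf)_+\,dx\,\frac{dc}c+\int_0^1\!\!\int(cf-g)_+\,dx\,\frac{dc}c,$$

and $\int\min(g,cf)\,dx=\int_0^\infty|\{g>y\}\cap\{cf>y\}|\,dy$ does not decrease.

We may therefore minimize $K(G,F)+\frac\ell2\Delta(G)$ over symmetric $G$ only. Let $G^+$ be the image of $G$ under $x\mapsto|x|$. For symmetric $G$ we have $K(G,F)=K(G^+,F^+)$. We also have $\Delta(G)=M(G^+)$, because $|x-y|+|x+y|=2\max(|x|,|y|)$. Thus

$$\inf_{r>0}\{I_F^\Delta(r)+\ell r/2\}=-\log\mathcal Z_{F^+}(\ell),$$

with $F^+\in\mathcal R$. We conclude as in (i). □

## 3 Non-uniqueness for the trimmed mean

### 3.1 Deformations which preserve the rate function

Fix $\alpha\in(0,1/2)$. Let $F\in\mathcal L$ have density $f=e^{-V}$, and put $t_0=F^{-1}(1-\alpha)>0$. We shall need the condition

$$V\in C^\infty,\quad\text{each derivative of $V$ has at most polynomial growth},\quad V''=o(V'^2)\text{ at infinity}.\tag{3.1}$$

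It holds whenever $V$ is a polynomial.

**Theorem 3.1** *Let $F\in\mathcal L$ satisfy (3.1).*

*(i) For each integer $k\ge2$, there are $\varepsilon_0,C>0$ with the following property. Let $\psi$ be even and smooth, with compact support in $(-t_0,t_0)$. Assume that $\|\psi\|_{C^{k+1}}\le\varepsilon_0$ and $\int x^j\psi\,dx=0$ for $0\le j\le k+4$. Then there is $\tilde F\in\mathcal L$, with density $\tilde f$, such that*

$$\tilde f=f+\psi\ \text{ on }[-t_0,t_0],\qquad\|\log(\tilde f/f)\|_{C^k(\mathbb R)}\le C\|\psi\|_{C^{k+1}},\qquad I^T_{\tilde F}=I^T_F\ \text{ on }\mathbb R .$$

*(ii) If $\tilde F\in\mathcal L$ agrees with $F$ on $[-t_0,t_0]$ and $I^T_{\tilde F}=I^T_F$, then $\tilde F=F$.*

In this setting, the rate function determines the tails from the center, but it does not determine the center. The Gaussian case of (i) gives Theorem 1.1 (ii).

### 3.2 The variational problem

Put $\beta=1-2\alpha$ and $\Lambda_F(\lambda)=\sup_G\{\beta\lambda T(G)-K(G,F)\}$. For $s<t$, let $[x]$ be the point of $[s,t]$ closest to $x$, and let

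$$Z(\lambda,s,t)=\int e^{\lambda[x]}dF=e^{\lambda s}+\lambda\int_s^te^{\lambda x}\bar F(x)\,dx .$$

The law $G_*$ with density $g_*=e^{\lambda[x]}f/Z$ has trimming quantiles $s$ and $t$ exactly when

$$e^{\lambda s}F(s)=e^{\lambda t}\bar F(t)=\alpha Z.\tag{3.2}$$

Reductions of the trimmed mean problem to finitely many parameters go back to [8]. We verify optimality by the transport argument of McCann [13] and Cordero-Erausquin [4].

**Lemma 3.2** *If $F\in\mathcal L$ and (3.2) holds, then $G_*$ attains the supremum, and $\Lambda_F(\lambda)=\log Z-\alpha\lambda(s+t)$.*

**Proof:** Let $K(G,F)<\infty$. Then $G$ has a density $g$, and a finite second moment because $F$ is sub-Gaussian. The increasing map $U=G^{-1}\circ G_*$ sends $G_*$ to $G$ and satisfies $g(U)U'=g_*$ a.e. By convexity of $V$ and of $-\log$,

$$\log\frac gf(U(x))\ge\log\frac{g_*}f(x)+1-U'(x)+V'(x)(U(x)-x).$$

Also $\int U'g_*\,dx\le\int g_*\,dU=-\int Ug_*'\,dx$, so that $\int(1-U')g_*\,dx\ge\int(U-x)g_*'\,dx$. Since $g_*'=(\lambda1_{(s,t)}-V')g_*$, integration against $G_*$ gives

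$$K(G,F)\ge K(G_*,F)+\beta\lambda\,(T(G)-T(G_*)).$$

Finally, $K(G_*,F)=\beta\lambda T(G_*)+\alpha\lambda(s+t)-\log Z$. □

**Lemma 3.3** *Let $F\in\mathcal L$. Equations (3.2) have a $C^1$ curve of solutions $\lambda\mapsto(s,t)$, defined on a neighbourhood of $[0,\infty)$, locally unique, and equal to $(-t_0,t_0)$ at $\lambda=0$. For $\lambda\ge0$ we have $s',t'>0$, and $t\to\infty$ as $\lambda\to\infty$. Moreover, $I_F^T$ and $\Lambda_F$ determine each other.*

**Proof:** Consider a solution with $\lambda\ge0$, and put $\xi=f(s)/F(s)$ and $\eta=f(t)/\bar F(t)$. Let $\bar x$ and $\bar v$ be the means of $x$ and $V'(x)$ under $G_*$ conditioned on $(s,t)$. Let $\mu=\alpha(s+t)+\beta\bar x$.

The conditional means of $V'$ on $(-\infty,s)$, $(s,t)$ and $(t,\infty)$ are $-\xi<\bar v<\eta$. Hence $\int g_*'\,dx=0$ gives

$$\beta\lambda=\alpha(\eta-\xi)+\beta\bar v,\qquad\alpha\eta-(1-\alpha)\xi\le\beta\lambda\le(1-\alpha)\eta .\tag{3.3}$$

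Logarithmic differentiation of (3.2) leads to the system

$$(\xi+(1-\alpha)\lambda)s'-\alpha\lambda t'=\mu-s,\qquad\alpha\lambda s'+(\eta-(1-\alpha)\lambda)t'=t-\mu .$$

By (3.3), its determinant is

$$D=\xi(\eta-\beta\lambda)+\beta\lambda(\eta-\bar v)>0 .$$

So the implicit function theorem applies, and

$$Dt'=N:=\xi(t-\mu)+\beta\lambda(t-\bar x)>0,\qquad Ds'=\eta(\mu-s)-\beta\lambda(\bar x-s)>0.\tag{3.4}$$

The last inequality uses (3.3) and $\mu-s>(1-\alpha)(\bar x-s)$.

Along the curve issued from $(-t_0,t_0)$, the quantity $\xi$ is bounded, and $\eta\ge V'(t)$. By (3.3), $t$ stays bounded exactly when $\lambda$ does. Since $G_*$ gives mass $\beta$ to $(s,t)$, the points $s$ and $t$ cannot merge at a finite $\lambda$. Hence the curve continues for all $\lambda\ge0$, and $t\to\infty$.

By Lemma 3.2 and symmetry, $\Lambda_F$ is even and $C^1$, and the supremum is attained at a law with $\beta T(G_*)=\Lambda_F'(\lambda)$. The function $\Lambda_F$ is superlinear, because $T$ is unbounded on $\{K(\cdot,F)<\infty\}$. So $\Lambda_F'$ maps onto $\mathbb R$. The last claim follows from

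$$I_F^T(\Lambda_F'/\beta)=\lambda\Lambda_F'-\Lambda_F,\qquad\Lambda_F(\lambda)=\sup_r\{\beta\lambda r-I^T_F(r)\}.\qquad\square$$

From now on, $F$ satisfies (3.1) and $\Lambda=\Lambda_F$. We parametrize the curve by $t\ge t_0$, write it as $(\lambda_t,s_t)$, and denote derivatives along it by a dot. Define

$$P(\lambda,s,t)=\frac1\lambda\Big(Z(\lambda,s,t)-e^{\Lambda(\lambda)+\alpha\lambda(s+t)}\Big).$$

This function is smooth, also at $\lambda=0$, and

$$\partial_sP=e^{\lambda s}F(s)-\alpha e^{\Lambda+\alpha\lambda(s+t)},\qquad\partial_tP=e^{\lambda t}\bar F(t)-\alpha e^{\Lambda+\alpha\lambda(s+t)} .$$

Thus $P$, $\partial_sP$ and $\partial_tP$ vanish on the curve. So does $\partial_\lambda P$, since $\dot\lambda_t>0$. We normalize these derivatives as

$$B_1=e^{-\lambda s}\partial_sP,\qquad B_2=\frac{e^{-\lambda t}}{f(t)}(\partial_\lambda P-tP),\qquad B_3=-\frac{e^{-\lambda t}}{f(t)}\partial_tP .$$

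We regard them as functions of $(t,p)$, where $(\lambda,s)=(\lambda_t,s_t)+p$. They vanish at $p=0$.

The symbol $\Pi$ stands for a function $Ct^n$. It may change from line to line and depends only on $F$, $\alpha$ and $k$. A *tube* is a set $\{t\ge t_0,\ |p|\le1/\Pi(t)\}$. A smooth function on a tube is *tempered* if each of its partial derivatives grows at most polynomially in $t$.

**Lemma 3.4** *Let $\rho=(1-\alpha)/\beta>1$.*

*(a) As $t\to\infty$, we have $\lambda_t\sim\rho V'(t)$, $\ \lambda_t(t-s_t)\ge ct^2$ and $\dot\lambda_t=o(V'(t)^2)$.*

*(b) The functions $\lambda$, $s$, $e^{\lambda(t-s)}f(t)$, $B_1$, $B_2$, $B_3$ are tempered on some tube.*

*(c) The matrix $L_t=\partial_p(B_1,B_2)(t,0)$ is invertible, with $\|L_t^{-1}\|\le\Pi$. At $p=0$,*

$$\partial_pB_3=\dot\lambda_t\,\partial_pB_2+\frac{\dot s_t}{\eta F(s_t)}\,\partial_pB_1 .\tag{3.5}$$

**Proof:** (a) By (3.1), $V'(t+y/V'(t))/V'(t)\to1$ locally uniformly in $y$, and $\eta\sim V'(t)$. By (3.2), $\lambda(t-s)=\log(F(s)/\bar F(t))\ge ct^2$ for large $t$. By (3.3), $\limsup\lambda/V'(t)\le\rho$. In particular, $V'(t)(t-s)\to\infty$. Put

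$$Y_j=\int_0^{t-s}y^je^{-\lambda y+V(t)-V(t-y)}dy .$$

Since $g_*(t)=\alpha\eta$, on the curve we have $\alpha\eta Y_0=\beta$ and $\alpha\eta Y_1=\beta(t-\bar x)$.

Let $\rho'$ be a limit point of $\lambda/V'(t)$. Rescaling $y$ by $V'(t)$ and applying Fatou's lemma gives $\int_0^\infty e^{-(\rho'-1)y}dy\le\beta/\alpha$, that is, $\rho'\ge\rho$. Hence $\lambda\sim\rho V'(t)$.

As $V(t)-V(t-y)\le V'(t)y$, dominated convergence gives $V'(t)(t-\bar x)\to1/(\rho-1)$. Also $\eta-\bar v\ge V'(t)-\bar v\ge c(t-\bar x)$. So $N\ge c$ and $D\ge c$ on the whole curve. Finally, (3.3) gives $\bar v\sim V'(t)$, whence $\dot\lambda_t=D/N=o(V'(t)^2)$.

(b) The identities $\eta'=\eta(\eta-V')$ and $\xi'=-\xi(\xi+V')$ show that all derivatives of $\eta(t)$ and $\xi(s)$ have polynomial growth. The same holds for the partial derivatives of $Y_j$ near the curve, because the exponential in $Y_j$ is at most 1 when $\lambda\ge V'(t)$. Differentiating (3.4) repeatedly, with $N\ge c$, shows that $\lambda_t$ and $s_t$ are tempered. Since $\Lambda'=\beta\bar x$, $D\ge c$ and $t\le C(1+\lambda_t)$, all derivatives of $\Lambda$ have polynomial growth.

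If $H$ is tempered and $e^{H(t,0)}$ has polynomial growth, then $e^H$ is tempered on a thinner tube. By (3.2), this applies to the exponents

$$\pm(\lambda(t-s)-V(t)),\qquad\Lambda+\alpha\lambda(s+t)-\lambda s,\qquad\Lambda+\alpha\lambda(s+t)-\lambda t+V(t).$$

Claim (b) now follows from the identity

$$\frac{e^{-\lambda t}Z}{f(t)}=F(s)e^{V(t)-\lambda(t-s)}+Y_0+\frac1\eta .$$

The division by $\lambda$ in $P$ is harmless, since $P$ is smooth and $\lambda\ge1$ outside a compact part of the tube.

(c) On the curve, the Hessian of $P$ annihilates the vector $(\dot\lambda_t,\dot s_t,1)$. Together with (3.2), this gives (3.5). Direct computation shows that the principal $(s,t)$-minor of the Hessian is $-(\alpha Z)^2D$.

The Hessian therefore has rank 2, and its adjugate is proportional to the tensor square of the null vector. So its principal $(\lambda,s)$-minor is $-(\alpha Z)^2D/\dot\lambda_t^2$. It follows that

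$$|\det L_t|=\frac{F(s_t)N^2}{\eta D}\ge\frac1\Pi.\qquad\square$$

### 3.3 Proof of Theorem 3.1

If $\bar F$ is replaced by $\bar F+\delta$ while $\Lambda$ is kept fixed, $P$ becomes

$$P^\delta=P+\int_s^te^{\lambda x}\delta(x)\,dx.$$

The equations $\partial_sP^\delta=0$, $\ \partial_\lambda P^\delta=tP^\delta$ and $\partial_tP^\delta=0$ read

$$B_1=R_1:=\delta(s),\qquad B_2=R_2:=\frac1{f(t)}\int_s^t(t-x)e^{-\lambda(t-x)}\delta(x)\,dx,\tag{3.6}$$

$$\delta(t)=f(t)B_3.\tag{3.7}$$

To prove (i), we solve (3.6) for $p$ and treat (3.7) as a fixed point equation for $\delta$.

*Step 1. The weights.* Fix $\nu\in(1,\rho)$, and put $J=k+2$. For constants $A_0<\dots<A_J$ to be chosen, let

$$w_j(x)=e^{A_jx-\nu V(x)},\qquad\kappa_j=A_j+\lambda-\nu V'(t),\qquad\gamma_j(t)=\sup_pe^{-\kappa_j(t-s)}.$$

We work on a tube so thin that $t-s\ge(t-s_t)/2$ and $\|L_t^{-1}\partial_p(B_1,B_2)-\mathrm{Id}\|\le1/4$.

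By Lemma 3.4 (a), $\kappa_j\ge A_j-C+cV'(t)$ and $V'(t)(t-s)\ge ct^2$. We take $A_0$ so large that $\kappa_0\ge1$. For any given $\Pi$, the same lemma shows that

$$\sup\dot\lambda_t\kappa_j^{-2}\to0\quad\text{and}\quad\sup\Pi\gamma_j\to0\qquad\text{as }A_j\to\infty.\tag{3.8}$$

Each ratio $w_j/f$ decays faster than any power of $t$. By convexity of $V$,

$$e^{-\lambda(t-x)}w_j(x)\le w_j(t)\,e^{-\kappa_j(t-x)}\qquad(x\le t).\tag{3.9}$$

Let $\delta_0(x)=\int_x^\infty\psi$. This function is odd, has compact support in $(-t_0,t_0)$, and has vanishing moments up to order $J+1$. For $j\le J$ it satisfies $|\delta_0^{(j)}|\le\varepsilon w_j$, where $\varepsilon=C\|\psi\|_{C^{k+1}}$ and $C$ depends on the $A_j$. Define

$$\mathcal B=\big\{\delta\in C^J(\mathbb R):\ \delta=\delta_0\text{ on }(-\infty,t_0],\quad|\delta^{(j)}|\le\varepsilon w_j\text{ for }0\le j\le J\big\}.$$

Its closure $\overline{\mathcal B}$ for locally uniform convergence is nonempty, convex and compact. The elements of $\overline{\mathcal B}$ are $C^{J-1}$ and satisfy the bounds for $j<J$.

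Below, the functions $\Pi$ do not depend on the $A_j$, and $\varepsilon$ is taken small after the $A_j$ have been fixed.

*Step 2. Solving (3.6).* Let $\delta\in\mathcal B$. By (3.9) and Lemma 3.4 (b),

$$f(t)|\delta^{(j)}(s)|\le\varepsilon\Pi\gamma_jw_j(t),\qquad f(t)|R_2|\le\varepsilon\kappa_0^{-2}w_0(t).\tag{3.10}$$

A derivative of order $j\ge1$ of $R_2$ equals $1/f(t)$ times a linear combination with tempered coefficients. Its terms are integrals $\int_s^t(t-x)^ie^{-\lambda(t-x)}\delta\,dx$, and boundary values $\delta^{(i)}(t)$ or $e^{-\lambda(t-s)}\delta^{(i)}(s)$ with $i<j$. Put

$$\Omega_0=w_0,\qquad\Omega_j=w_{j-1}+\gamma_jw_j\quad(j\ge1).$$

Then all partial derivatives of $R=(R_1,R_2)$ of order at most $j$ are bounded by $\varepsilon\Pi\Omega_j/f$.

For small $\varepsilon$, the map $p\mapsto p-L_t^{-1}((B_1,B_2)-R)$ therefore sends each section of the tube into itself, and is a $\frac12$-contraction. So (3.6) has a unique solution $p(t)$ in the tube. It is $C^J$, and $|p|\le\Pi|R|$.

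Differentiate (3.6) $j$ times along this solution. Apart from the terms containing $p^{(j)}$, there are three kinds of terms:

- a pure $t$-derivative of $B_1$ or $B_2$, which is $O(\Pi|p|)$;
- a term containing a lower derivative of $p$;
- a term containing a derivative of $R$.

By induction, for small $\varepsilon$,

$$|p^{(j)}(t)|\le\varepsilon\Pi\,\Omega_j/f\le1\qquad(0\le j\le J).\tag{3.11}$$

The construction of $p$, and the cases $j\le1$ of (3.11), use only the bounds on $\delta$ and $\delta'$. So they remain valid on $\overline{\mathcal B}$. As the fixed point of a uniform contraction, $p(t)$ depends continuously on $\delta$, locally uniformly in $t$.

*Step 3. The fixed point.* Define $\mathcal T\delta=\delta_0$ on $(-\infty,t_0)$, and $\mathcal T\delta(t)=f(t)B_3(t,p(t))$ for $t\ge t_0$. We show that $\mathcal T\mathcal B\subset\mathcal B$.

By (3.5), (3.10) and Taylor's formula,

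$$|\mathcal T\delta|\le f\big(\dot\lambda_t|R_2|+\Pi|R_1|+\Pi|p|^2\big)\le\varepsilon w_0\big(\dot\lambda_t\kappa_0^{-2}+\Pi\gamma_0+\varepsilon\Pi w_0/f\big).$$

For $j\ge1$, (3.11) and $B_3(t,0)=0$ give

$$|(\mathcal T\delta)^{(j)}|\le\varepsilon\Pi\Omega_j=\varepsilon w_j\,\Pi\big(e^{-(A_j-A_{j-1})t}+\gamma_j\big).$$

Using (3.8) and $t_0>0$, choose $A_0,A_1,\dots,A_J$ successively large, and then $\varepsilon$ small. This gives $|(\mathcal T\delta)^{(j)}|\le\varepsilon w_j$ on $[t_0,\infty)$ for all $j\le J$.

It remains to check smoothness at $t_0$. At that point $p=0$ solves (3.6), by the moment conditions. So $p(t_0)=0$ and $\lambda=O(t-t_0)$. For $t$ near $t_0$, the point $s$ lies to the left of the support of $\delta_0$. Hence $R_1=0$ and

$$f(t)e^{\lambda t}R_2=\int(t-x)e^{\lambda x}\delta_0\,dx+\int_{t_0}^t(t-x)e^{\lambda x}\delta\,dx=O\big((t-t_0)^{J+1}\big).$$

For the first integral we used the vanishing moments of $\delta_0$. For the second we used $\delta(x)=O((x-t_0)^J)$. Thus $\mathcal T\delta=O((t-t_0)^{J+1})$, and $\mathcal T\delta\in C^J(\mathbb R)$.

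By continuity, $\mathcal T$ maps $\overline{\mathcal B}$ into itself. The Schauder–Tychonoff theorem provides a fixed point $\delta\in\overline{\mathcal B}\subset C^{k+1}$.

*Step 4. The new law.* Let $\tilde F$ be the symmetric law with $1-\tilde F=\bar F+\delta$ on $[-t_0,\infty)$. This is consistent because $\delta_0$ is odd. On that half-line, $\tilde f=f-\delta'$ and $\|\delta'/f\|_{C^k}\le C\varepsilon$. So for small $\varepsilon$, $\tilde F$ is a law in $\mathcal L$ with the first two required properties.

Consider the curve $(\lambda(t),s(t))=(\lambda_t,s_t)+p(t)$. We have $|p(t)|\le C\varepsilon\min(1,t-t_0)$ and $s_t+t_0\ge c\min(1,t-t_0)$. Hence $s(t)\ge-t_0$.

Along this curve, (3.6) and (3.7) give

$$\frac d{dt}P^\delta=t\,\lambda'(t)\,P^\delta.$$

At $t_0$ we have $P^\delta=\int\delta_0=0$. Therefore $P^\delta$ vanishes along the whole curve.

The identities $P^\delta=\partial_sP^\delta=\partial_tP^\delta=0$ say that (3.2) holds for $\tilde F$, with normalizing constant $e^{\Lambda(\lambda)+\alpha\lambda(s+t)}$. By Lemma 3.2, $\Lambda_{\tilde F}(\lambda(t))=\Lambda(\lambda(t))$. The values $\lambda(t)$ cover $[0,\infty)$, and both functions are even. Lemma 3.3 now gives $I^T_{\tilde F}=I^T_F$, which proves (i).

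*Step 5. Proof of (ii).* Here $\Lambda_{\tilde F}=\Lambda$. Put $\delta=F-\tilde F$, and suppose that the largest interval $[-t_0,t_1]$ on which $\delta$ vanishes is bounded. By local uniqueness in Lemma 3.3, the curves of $F$ and $\tilde F$ coincide for $t\le t_1$.

Along the curve of $\tilde F$, the function $P^\delta$ and its gradient vanish, so (3.6) and (3.7) hold. For $t$ slightly larger than $t_1$, this curve lies in the tube and $R_1=0$. Hence

$$|\delta(t)|\le C|p(t)|\le C|R_2|\le C\int_{t_1}^t|\delta(x)|\,dx .$$

By Gronwall's lemma, $\delta$ vanishes beyond $t_1$, a contradiction. So $\delta=0$ on $[-t_0,\infty)$, and $\tilde F=F$ by symmetry. □

## 4 Appendix

Section 2 uses the following standard consequence of the Phragmén–Lindelöf principle.

**Proposition 4.1** *Let $\Phi$ be bounded and holomorphic for $\operatorname{Re}\ell>2$, with $\mathcal N_3(\Phi)<\infty$. Suppose that $\Phi(\ell)=O(e^{-b\ell})$ as $\ell\to+\infty$ on the real axis, where $b>0$. Then $\mathcal N_\sigma(\Phi)\le e^{-b(\sigma-3)}\mathcal N_3(\Phi)$ for all $\sigma\ge3$.*

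**Proof:** The function $e^{b\ell}\Phi(\ell)$ is of exponential type. It is bounded on the line $\operatorname{Re}\ell=3$ and on $[3,\infty)$. By the Phragmén–Lindelöf principle in each of the two quadrants, it is bounded for $\operatorname{Re}\ell\ge3$. It is therefore the Poisson integral of its boundary values, and convolution with the Poisson kernel does not increase the $L_2$-norm. □
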